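\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\setlist[itemize]{label=$\triangleright$}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem*{thm*}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\X}{\mathcal{X}}

\title{Exchanging Effort: A Short Proof of the Comparative Statics\\ of Reputation without Persistent Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who can discard its identity must decide whether to keep its reputation and how much to spend on it. Gatta, Naviglio and Tarantelli study both decisions in a dynamic model with staking. For an agent who stays honest, with maturity evolving independently of the reputation score and a linear opportunity cost of stake, they find that optimal effort is non-increasing in the score, non-decreasing in maturity, and non-increasing in the stake.

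We prove all three claims, and uniqueness of the optimal effort, by one exchange between two optimal plans at no more than two dates. The proof uses no concavity or supermodularity of the value function and no lattice theory. It also shows that the claims on score and stake do not need the linearity assumption.

Comparing plans also shortens the proofs of their two results on the temptation to deviate. The first holds under their Lipschitz hypotheses. The second concerns slow updating with identity reset. It requires positive marginal volume, a condition that the original proof uses without stating and that cannot simply be omitted.
\end{abstract}

\section{Introduction}

A good record brings a seller future business, and the prospect of that business pays for costly quality today. In markets of autonomous software agents a record can be abandoned cheaply, so a protocol may also ask for collateral. Collateral discourages theft, but locking it up lowers the return on honest trade. A designer therefore needs to know how reputation and collateral affect the quality that an honest agent supplies.

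\citet{GNT}, henceforth GNT, answer this in a model with two state variables, a reputation score $F$ and the maturity $M$ of the record behind it. Their answer is the proposition \emph{Optimal Effort -- Comparative Statics} in their Section~7. Suppose that the agent stays honest, that maturity evolves independently of the score, and that the opportunity cost of stake is linear. Then optimal effort weakly falls with $F$, weakly rises with $M$, and weakly falls with the stake. GNT label no statement a theorem. We take this one as their main result: it is announced in their abstract and has the most involved proof.

That proof goes through the shape of the value function. Three fixed-point arguments address concavity in $F$, supermodularity in $(F,M)$, and a submodularity property in the stake. Each must carry its property through a maximization, and Topkis's monotonicity theorem is then applied three times. This suggests a question:

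\begin{quote}
\emph{Can the efforts of two agents be compared directly, without first finding the shape of their value functions?}
\end{quote}

They can. Let agent $A$ have a weakly higher score, lower maturity and larger stake than agent $B$. Each of these differences makes a unit of score worth weakly less to $A$. Suppose that $A$ nevertheless starts by working harder. Move a little of the initial work from $A$ to $B$, and return its depreciated amount on the first date, if any, when $B$ works harder. Both moves bring the two workloads closer, so total cost falls. In between, score has passed to the agent who earns more from it, so total revenue does not fall. Hence the two plans were not both optimal. This is the whole argument, and Appendix~\ref{app:effort} gives it in detail.

GNT's other principal findings are two monotonicity results for the temptation to deviate. We prove these too, by letting two agents follow the same plan. The first keeps GNT's Lipschitz hypotheses and constants. The second, for slow updating with identity reset, follows from an explicit error bound once marginal volume is positive; Remark~\ref{rem:flat} shows that it can fail otherwise. No result of GNT is used in any proof.

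After a review of earlier work, Section~\ref{sec:model} sets out the model. Sections~\ref{sec:dynamic} and~\ref{sec:sur} deal with temptation. Section~\ref{sec:effort} states the main theorem, which does not depend on the temptation results, and Section~\ref{sec:conc} closes. Notation is collected in Appendix~\ref{app:symbols} and proofs in Appendix~\ref{app:proofs}.

\subsection{Related Literature}

The model and the statements reproved here are due to \citet{GNT}. Their background is the theory of quality sustained by future rents \citep{KL,Shapiro} and of cheap pseudonyms \citep{FR}. \citet{Choly} have since studied a different question, the price of re-entry. We know of no other proof written for GNT's results. The honest agent's problem is a discrete-time goodwill model in the tradition of \citet{NA}.

The standard tools for such problems are those of \citet{Topkis78,Topkis98}, which GNT use. \citet{HP} and \citet{Light} develop them for dynamic programs, including investment with adjustment costs, where stronger demand plays the part that maturity plays here. This approach allows for uncertainty, but it rests on showing that the value function inherits supermodularity. \citet{DQS} obtain dynamic comparative statics under weaker, ordinal assumptions, for an agent who adjusts away from a static optimum.

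Closest to our method is the parametric analysis of convex production planning and network flows by \citet{Veinott} and \citet{GV}. The idea of comparing two optima by shifting flow around a cycle belongs to that literature, and our two-date exchange is such a cycle. Those papers treat finite problems. Our contribution is to write down one exchange that handles depreciation, the infinite horizon and all three of GNT's parameters, with no general theory. The other device we use, running one plan from two initial states, is folklore in optimal control.

\section{Model Environment}
\label{sec:model}

We keep GNT's notation, except that the stake ratio $\kappa^S$ is written $\kappa$. All primitive functions are continuous. GNT impose sign conditions on derivatives; we list only the consequences of those conditions that we need.

\subsection{State Variables and Transitions}

The state is $x=(F,M)\in\X:=[0,1]^2$, ordered componentwise by $\preceq$. At each date $t=0,1,\dots$ the agent either acts honestly ($h_t=1$) with effort $q_t\in[0,1]$, or deviates ($h_t=0$).

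\begin{assumption}[Honest transition]\label{a:T}
Honest effort $q$ leads to the state
\[
T(x,q)=\big((1-\lambda)F+\lambda s(q),\ (1-\rho)M+\rho\,\sigma(F,M)\big),\qquad \lambda,\rho\in[0,1).
\]
The feedback $s:[0,1]\to[0,1]$ is strictly increasing and concave, and $\sigma:\X\to[0,1]$ is non-decreasing.
\end{assumption}

\begin{assumption}[Post-deviation transition]\label{a:R}
A deviation leads to $R(x)$, where $R:\X\to\X$ preserves $\preceq$ and does not depend on $\kappa$.
\end{assumption}

\subsection{Economic Flow and Payoffs}

Let $\theta\in(0,1]$ be the extractable share of volume, $f\in(0,\theta)$ the fee, $\kappa\in[0,\theta)$ the stake ratio, and $\kappa^R\ge0$ the cost of re-entry.

\begin{assumption}[Volume]\label{a:v}
The volume $v:\X\to\mathbb{R}_+$ is non-decreasing and concave in each variable. For $M_1\le M_2$, the difference $v(F,M_2)-v(F,M_1)$ is non-decreasing in $F$.
\end{assumption}

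\begin{assumption}[Costs]\label{a:c}
The effort cost $c$ is increasing and strictly convex. The opportunity cost $c^o$ is convex, with slopes in $[0,f]$. Both vanish at $0$.
\end{assumption}

Put $p:=\theta-\kappa$ and $g(z):=fz-c^o(\kappa z)$. Then $g$ is concave, $g(0)=0$, and the slopes of $g$ lie in $[f(1-\kappa),f]$. The one-period reward is
\[
\pi(x,h,q)=\begin{cases} g(v(x))-c(q), & h=1,\\ p\,v(x)-\kappa^R, & h=0.\end{cases}
\]

\section{Dynamic Optimization and Reputational Discipline}
\label{sec:dynamic}

\subsection{Plans and Value Functions}

A \emph{plan} is a sequence $P=(h_t,q_t)_{t\ge0}$. It is \emph{honest} if every $h_t$ equals $1$. From the initial state $x$ it generates a path $(x_t)$ and the payoff
\[
J(x;P):=\sum_{t\ge0}\beta^t\,\pi(x_t,h_t,q_t),\qquad \beta\in(0,1).
\]
Let $V$, $V^{dev}$, $V^{cont}$ and $H$ be the suprema of $J$ over all plans, plans with $h_0=0$, plans with $h_0=1$, and honest plans, respectively. Separating the first period gives
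\begin{align}
V&=\max\{V^{dev},V^{cont}\},\qquad
\begin{cases}
V^{dev}(x)=p\,v(x)-\kappa^R+\beta V(R(x)),\\
V^{cont}(x)=g(v(x))+\sup_q\{-c(q)+\beta V(T(x,q))\},
\end{cases}\label{eq:V}\\
H(x)&=g(v(x))+\sup_q\{-c(q)+\beta H(T(x,q))\}.\label{eq:H}
\end{align}
The \emph{temptation} is $\Delta:=V^{dev}-V^{cont}$, and the \emph{continuation region} is $\mathcal{C}:=\{\Delta\le0\}$. We record some standard facts.

\begin{proposition}[Basic properties]\label{p:basic}
Under Assumptions \ref{a:T}--\ref{a:c}, the four suprema are attained and continuous in $x$. The functions $V$ and $H$ are the only bounded solutions of \eqref{eq:V} and \eqref{eq:H}, and $V=H$ if $\mathcal{C}=\X$. Moreover, $V$ is non-negative, non-decreasing in $x$, and non-increasing in $\kappa$.
\end{proposition}

\subsection{Monotonicity of the Temptation}

The next result contains GNT's propositions \emph{Lipschitz Continuity} and \emph{General Monotonicity}, under their hypotheses.

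\begin{assumption}[Lipschitz data]\label{a:lip}
The functions $v$ and $\sigma$ are Lipschitz in each variable, with constants $L_v$ and $L_\sigma$. We have $R(x)=(R_F(F),R_M(F,M))$, where $R_F$ has Lipschitz constant $L_{R,F}$, and $R_M$ has constants $L_{R,MF}$ in $F$ and $L_{R,MM}$ in $M$. With $A_M:=1-\rho+\rho L_\sigma$, the numbers $\beta A_M$, $\beta L_{R,F}$ and $\beta L_{R,MM}$ are less than $1$.
\end{assumption}

Define
\[
L_M:=\max\left\{\frac{pL_v}{1-\beta L_{R,MM}},\frac{fL_v}{1-\beta A_M}\right\},\qquad
L_F:=\max\left\{\frac{pL_v+\beta L_{R,MF}L_M}{1-\beta L_{R,F}},\frac{fL_v+\beta\rho L_\sigma L_M}{1-\beta(1-\lambda)}\right\}.
\]
Derivatives at the boundary of $\X$ are understood as one-sided.

\begin{proposition}[General monotonicity]\label{p:general}
Under Assumptions \ref{a:T}--\ref{a:lip}, $V$ is $L_F$-Lipschitz in $F$ and $L_M$-Lipschitz in $M$. For $\bar F,\bar M\in(0,1]$, consider the conditions
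\begin{align}
(p-f)\,\partial_Fv(1,\bar M)&\ge\beta(1-\lambda)L_F+\beta\rho L_\sigma L_M,\tag{F}\label{eq:F}\\
(p-f)\,\partial_Mv(\bar F,1)&\ge\beta A_ML_M.\tag{M}\label{eq:M}
\end{align}
On $[\bar F,1]\times[\bar M,1]$, the temptation $\Delta$ is non-decreasing in $F$ if \eqref{eq:F} holds, and in $M$ if \eqref{eq:M} holds.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:dynamic}.

\section{Small-update Regime}
\label{sec:sur}

In this section a deviation resets the identity, so $R$ is constant. Alongside $\Delta$ we consider $\tilde\Delta:=V^{dev}-H$. When $\lambda=\rho=0$ we have $H=g(v)/(1-\beta)$, and $\tilde\Delta$ is GNT's simplified temptation. Their proposition \emph{Small-update regime monotonicity} mentions both functions, so we treat both. Its two cases are, for some $\xi>0$,
\begin{equation}\label{eq:cases}
p(1-\beta)-f\ge\xi\quad\textbf{(Increasing)},\qquad\quad
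p(1-\beta)-f+\kappa\le-\xi\quad\textbf{(Decreasing)}.
\end{equation}
If $c^o(z)=az$, either left-hand side may be replaced by $p(1-\beta)-f+a\kappa$. The sign $\pm$ below means $+$ in the first case and $-$ in the second. Set
\[
\omega(r):=\max_{\|x-y\|_\infty\le r}|v(x)-v(y)|,\qquad
E:=\sum_{t\ge1}\beta^t\,\omega\big(t\max\{\lambda,\rho\}\big).
\]
Since $v$ is bounded and uniformly continuous, $E\to0$ as $(\lambda,\rho)\to(0,0)$.

\begin{proposition}[Small-update monotonicity]\label{p:small}
Let Assumptions \ref{a:T}--\ref{a:c} and one case of \eqref{eq:cases} hold, with $R$ constant. Let $D$ be $\Delta$ or $\tilde\Delta$. Then
\begin{equation}\label{eq:quant}
\pm[D(y)-D(x)]\ge\xi\,[v(y)-v(x)]-2E\qquad\text{for all }x\preceq y.
\end{equation}
In particular, fix $\bar\delta,\bar F,\bar M\in(0,1)$ and suppose that
\[
\gamma:=(1-\bar\delta)\min\{\bar F\,\partial_Fv(1,\bar M),\ \bar M\,\partial_Mv(\bar F,1)\}>0.
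\]
Whenever $2E\le\xi\gamma$, and hence for all sufficiently small $\lambda$ and $\rho$,
\[
\pm[D(F_2,M_2)-D(F_1,M_2)]\ge0,\qquad \pm[D(F_2,M_2)-D(F_2,M_1)]\ge0
\]
for all $F_2\in[\bar F,1]$, $M_2\in[\bar M,1]$, $F_1\in[0,\bar\delta F_2]$ and $M_1\in[0,\bar\delta M_2]$.
\end{proposition}

The proof, in Appendix~\ref{app:sur}, does not require solving the zero-update problem.

\begin{remark}\label{rem:flat}
GNT's statement omits the condition $\gamma>0$, but their proof uses it when it takes $\partial_Mv(\bar F,1)$ to be strictly positive, and symmetrically for $F$. Some such condition is needed. Take
\[
v(F,M)=M\big[1-\max\{1-2F,0\}^3\big],\qquad s(q)=q,\qquad \sigma(F,M)=M,
\]
and any $\lambda\in(0,1)$. The states $x=(\frac12,1)$ and $y=(1,1)$ have the same volume, hence the same $V^{dev}$. Consider an optimal honest plan from $x$. If $q_0=0$, the score falls below $\frac12$, and the same plan earns strictly more from $y$. If $q_0>0$, an agent at $y$ can reduce $q_0$ slightly and still have the higher score at every date. Thus $H(y)>H(x)$ and $\tilde\Delta(y)<\tilde\Delta(x)$, even in the increasing case. For large $\kappa^R$ we have $\mathcal{C}=\X$ and $\Delta=\tilde\Delta$, so the example applies to $\Delta$ too.
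\end{remark}

\section{Optimal Effort and the Cost of Enforcement}
\label{sec:effort}

We come to the main result. An agent who stays honest chooses its current effort to maximize
\[
U(x,q):=-c(q)+\beta H(T(x,q)).
\]
GNT write $V$ in place of $H$ and assume $\mathcal{C}=\X$, in which case $V=H$. The theorem below therefore contains their proposition \emph{Optimal Effort -- Comparative Statics} in full, together with the uniqueness that they prove separately.

\begin{thm}[Optimal effort]\label{t:main}
Let Assumptions \ref{a:T}--\ref{a:c} hold, with $\sigma=\sigma(M)$ and $c^o(z)=az$, where $0\le a<f$. Then $U(x,\cdot)$ has a unique maximizer $q^*(F,M;\kappa)$ on $[0,1]$, and $q^*$ is
\begin{itemize}[noitemsep]
\item non-increasing in the score $F$;
\item non-decreasing in the maturity $M$;
\item non-increasing in the stake $\kappa$.
\end{itemize}
\end{thm}

\begin{corollary}[Convex opportunity cost]\label{c:convex}
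Let Assumptions \ref{a:T}--\ref{a:c} hold, with $\sigma=\sigma(M)$ and $c^o$ not necessarily linear. Then $q^*$ is still unique, and it is non-increasing in $F$ and in $\kappa$.
\end{corollary}

See Appendix~\ref{app:effort} for the proofs.

\begin{remark}
Besides the existence of optimal plans, the only tool is the fact that a concave function of one variable has decreasing increments. It is applied to one-period costs and revenues. No derivative is taken, so corner efforts and volumes with unbounded slope, such as $\sqrt{FM}$, need no separate treatment.
\end{remark}

\begin{remark}
The exchange also avoids a gap in GNT's argument for the stake. They deduce submodularity of a maximum from pairwise submodularity of the maximand, which is not valid in general. On $[0,1]^3$, the function $u(2-y-z)-u^2$ is pairwise submodular, yet its maximum over $u$ is $(2-y-z)^2/4$, whose mixed derivative is $\frac12$. Their conclusion is correct, and their argument can be repaired by treating $-\kappa$ as they treat $M$.
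\end{remark}

\section{Conclusion}
\label{sec:conc}

Under GNT's assumptions for an honest agent, the three comparative statics of effort have one cause. A higher score, a thinner record and a larger stake each weakly reduce the revenue from an extra unit of score, and one exchange turns this into a ranking of efforts. The exchange relies on maturity being unaffected by effort. Like GNT's result, it leaves open the case in which $\sigma$ depends on the score.

\begin{thebibliography}{99}
\small
\bibitem[Choly et~al.(2026)]{Choly} M.~Choly, D.~Dubynin, M.~Valko, C.~Sadova, and V.~Sumanov. Liquid reputation for a world of agents: Newcomer exploration, revocation, and the cost of re-entry. arXiv:2612.38047, 2026.

\bibitem[Dekel et~al.(2024)]{DQS} E.~Dekel, J.~K.-H. Quah, and L.~Sinander. Comparative statics with adjustment costs and the Le Chatelier principle. arXiv:2206.00347, version of March 2024.

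\bibitem[Friedman and Resnick(2001)]{FR} E.~J. Friedman and P.~Resnick. The social cost of cheap pseudonyms. \emph{Journal of Economics \& Management Strategy}, 10(2):173--199, 2001.

\bibitem[Gatta et~al.(2026)]{GNT} F.~Gatta, M.~Naviglio, and F.~Tarantelli. Tempting the agent: The economics of reputation without persistent identity in AI agent markets. arXiv:2609.02992, 2026.

\bibitem[Granot and Veinott(1985)]{GV} F.~Granot and A.~F. Veinott, Jr. Substitutes, complements and ripples in network flows. \emph{Mathematics of Operations Research}, 10(3):471--497, 1985.

\bibitem[Hopenhayn and Prescott(1992)]{HP} H.~A. Hopenhayn and E.~C. Prescott. Stochastic monotonicity and stationary distributions for dynamic economies. \emph{Econometrica}, 60(6):1387--1406, 1992.

\bibitem[Klein and Leffler(1981)]{KL} B.~Klein and K.~B. Leffler. The role of market forces in assuring contractual performance. \emph{Journal of Political Economy}, 89(4):615--641, 1981.

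\bibitem[Light(2021)]{Light} B.~Light. Stochastic comparative statics in Markov decision processes. \emph{Mathematics of Operations Research}, 46(2), 2021. arXiv:1904.05481.

\bibitem[Nerlove and Arrow(1962)]{NA} M.~Nerlove and K.~J. Arrow. Optimal advertising policy under dynamic conditions. \emph{Economica}, 29(114):129--142, 1962.

\bibitem[Shapiro(1983)]{Shapiro} C.~Shapiro. Premiums for high quality products as returns to reputations. \emph{Quarterly Journal of Economics}, 98(4):659--679, 1983.

\bibitem[Topkis(1978)]{Topkis78} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26(2):305--321, 1978.

\bibitem[Topkis(1998)]{Topkis98} D.~M. Topkis. \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.

\bibitem[Veinott(1964)]{Veinott} A.~F. Veinott, Jr. Production planning with convex costs: A parametric study. \emph{Management Science}, 10(3):441--460, 1964.
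\end{thebibliography}

\appendix

\section{Symbols}
\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$x=(F,M)$ & Score and maturity\\
$T$, $R$ & Transitions after honest effort and after deviation\\
$\lambda$, $\rho$, $\beta$ & Update rates of $F$ and $M$, and discount factor\\
$q$, $s(q)$, $c(q)$ & Effort, its feedback, and its cost\\
$v$, $g(v)$, $pv$ & Volume, net honest revenue, and extracted value net of stake\\
$\kappa$, $c^o$, $\kappa^R$ & Stake ratio, opportunity cost of stake, and cost of re-entry\\
$J$, $V$, $H$ & Payoff of a plan, best payoff, and best payoff of an honest plan\\
$\Delta$, $\tilde\Delta$ & $V^{dev}-V^{cont}$ and $V^{dev}-H$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Section \ref{sec:dynamic}}
\label{app:dynamic}

\begin{proof}[Proof of Proposition \ref{p:basic}]
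Each of the four sets of plans is compact in the product topology. The payoff $J$ is a uniformly convergent series of continuous functions of $(x,P)$. Hence the suprema are attained and continuous.

Two bounded solutions of \eqref{eq:V}, or of \eqref{eq:H}, satisfy $\|W_1-W_2\|_\infty\le\beta\|W_1-W_2\|_\infty$, so they coincide. If $\mathcal{C}=\X$, then $V$ solves \eqref{eq:H}, and so $V=H$.

Under a fixed plan, ordered initial states give ordered paths, and the paths do not depend on $\kappa$. Every reward is non-decreasing in the state and non-increasing in $\kappa$. The same is then true of $J$ and of $V$. Finally, the honest plan with zero effort has a non-negative payoff.
\end{proof}

The next two proofs use a consequence of Assumption~\ref{a:v}. For $F_1\le F_2$, $M_1\le M_2$, $F\ge\bar F$ and $M\ge\bar M$,
\begin{equation}\label{eq:slope}
v(F_2,M)-v(F_1,M)\ge\partial_Fv(1,\bar M)(F_2-F_1),\qquad
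v(F,M_2)-v(F,M_1)\ge\partial_Mv(\bar F,1)(M_2-M_1).
\end{equation}
Indeed, lowering the fixed variable cannot increase an increment, and a concave function has its smallest slope at the right endpoint.

\begin{proof}[Proof of Proposition \ref{p:general}]
Let $x\preceq y$, write $y-x=(e_F,e_M)$, and put $\ell(e_F,e_M):=L_Fe_F+L_Me_M$. The same action $(h,q)$ taken at $x$ and $y$ leads to states $x^+\preceq y^+$. The quantity $\pi(y,h,q)-\pi(x,h,q)+\beta\ell(y^+-x^+)$ is at most
\begin{align*}
&[fL_v+\beta(1-\lambda)L_F+\beta\rho L_\sigma L_M]\,e_F+[fL_v+\beta A_ML_M]\,e_M &&\text{if }h=1,\\
&[pL_v+\beta L_{R,F}L_F+\beta L_{R,MF}L_M]\,e_F+[pL_v+\beta L_{R,MM}L_M]\,e_M &&\text{if }h=0.
\end{align*}
By the definition of $L_F$ and $L_M$, both expressions are at most $\ell(y-x)$. Along a common plan $P$, these inequalities, weighted by $\beta^t$, telescope to $J(y;P)-J(x;P)\le\ell(y-x)$. Hence $0\le V(y)-V(x)\le\ell(y-x)$, which is the Lipschitz claim.

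Now use \eqref{eq:V}. We have $V(R(y))\ge V(R(x))$, and the bound just proved applies to $T(x,q)\preceq T(y,q)$ for every $q$. Therefore
\[
\Delta(y)-\Delta(x)\ge(p-f)[v(y)-v(x)]-\beta[(1-\lambda)L_F+\rho L_\sigma L_M]\,e_F-\beta A_ML_M\,e_M.
\]
If $L_v=0$, the right-hand side vanishes. Otherwise $L_F,L_M>0$, so either of \eqref{eq:F} and \eqref{eq:M} forces $p>f$. For $x,y$ in the rectangle, \eqref{eq:slope} then makes the right-hand side non-negative when $e_M=0$ and \eqref{eq:F} holds, and when $e_F=0$ and \eqref{eq:M} holds.
\end{proof}

\subsection{Proofs of Section \ref{sec:sur}}
\label{app:sur}

\begin{proof}[Proof of Proposition \ref{p:small}]
Put $w:=v(y)-v(x)\ge0$ and $G:=g(v(y))-g(v(x))$. Then $(f-\kappa)w\le G\le fw$, with $G=(f-a\kappa)w$ in the linear case. So \eqref{eq:cases} gives $\pm[(1-\beta)pw-G]\ge\xi w$.

Run one plan $P$ with $h_0=1$ from both $x$ and $y$. Let $n\in\{1,2,\dots,\infty\}$ be the date of its first deviation, with $\beta^\infty:=0$. Effort and re-entry costs are the same on both paths, and the paths coincide after date $n$. At a date $t\le n$, each path is within $t\max\{\lambda,\rho\}$ of its starting point. Rewards are $1$-Lipschitz in volume, so
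\[
\Big|J(y;P)-J(x;P)-\frac{1-\beta^n}{1-\beta}\,G-\beta^npw\Big|\le2E.
\]
Since $V^{dev}(y)-V^{dev}(x)=pw$, the function $D_P:=V^{dev}-J(\cdot\,;P)$ satisfies
\[
\pm[D_P(y)-D_P(x)]\ \ge\ \pm\frac{1-\beta^n}{1-\beta}\,[(1-\beta)pw-G]-2E\ \ge\ \xi w-2E.
\]
The last bound does not depend on $P$, so it passes to minima over $P$. The minimum of $D_P$ over plans with $h_0=1$ is $\Delta$, and its minimum over honest plans is $\tilde\Delta$. This proves \eqref{eq:quant}. For the pairs of states in the second claim, \eqref{eq:slope} gives $w\ge\gamma$.
\end{proof}

\subsection{Proofs of Section \ref{sec:effort}}
\label{app:effort}

Recall that a concave function $\phi$ on an interval $[z_1,z_2]$ satisfies
\begin{equation}\label{eq:inc}
\phi(z_2)-\phi(z_2-d)\le\phi(z_1+d)-\phi(z_1)\qquad\text{for }0\le d\le z_2-z_1.
\end{equation}
The inequality is strict if $\phi$ is strictly concave and $0<d<z_2-z_1$.

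\begin{thm*}[Optimal effort]
Let Assumptions \ref{a:T}--\ref{a:c} hold, with $\sigma=\sigma(M)$ and $c^o(z)=az$, where $0\le a<f$. Then $U(x,\cdot)$ has a unique maximizer, which is non-increasing in $F$ and $\kappa$ and non-decreasing in $M$.
\end{thm*}

\begin{proof}[Proof of Theorem \ref{t:main}]
Optimal honest plans exist by compactness. The best payoff of an honest plan starting with effort $q$ is $g(v(x))+U(x,q)$. So the maximizers of $U(x,\cdot)$ are exactly the first efforts of optimal honest plans. We describe such a plan by its feedbacks $u_t=s(q_t)\in[s(0),s(1)]$. Their cost $C:=c\circ s^{-1}$ is strictly convex, because $s^{-1}$ is convex and injective and $c$ is increasing and strictly convex.

Take two agents with
\[
F^A_0\ge F^B_0,\qquad M^A_0\le M^B_0,\qquad \kappa^A\ge\kappa^B,
\]
and any optimal honest plans $(u^A_t)$ and $(u^B_t)$. It suffices to show that $u^A_0\le u^B_0$. This gives the three monotonicity claims and, for two identical agents, uniqueness.

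The maturities do not depend on the plans, and $M^A_t\le M^B_t$ for all $t$ because $\sigma$ is non-decreasing. At date $t$, agent $i$ earns the revenue $r^i_t(z):=(f-a\kappa^i)\,v(z,M^i_t)$ from a score $z$. Since $0<f-a\kappa^A\le f-a\kappa^B$, Assumption~\ref{a:v} shows that
\begin{equation}\label{eq:key}
r^A_t\text{ is concave}\qquad\text{and}\qquad r^B_t-r^A_t\text{ is non-decreasing}.
\end{equation}

\smallskip
$\triangleright$ \emph{The exchange.} Suppose that $u^A_0>u^B_0$. Let $\tau\ge1$ be the first date with $u^A_\tau<u^B_\tau$, or $\tau=\infty$ if there is none. Choose $\varepsilon>0$ smaller than $u^A_0-u^B_0$ and, if $\tau<\infty$, smaller than $u^B_\tau-u^A_\tau$. At date $0$, move the amount $\varepsilon$ of feedback from $A$'s plan to $B$'s. If $\tau<\infty$, move $(1-\lambda)^\tau\varepsilon$ from $B$'s plan to $A$'s at date $\tau$.

\smallskip
$\triangleright$ \emph{Total cost falls.} At each altered date, the two new feedbacks lie strictly between the old ones and have the same sum. The new plans are therefore feasible. By \eqref{eq:inc} with $\phi=-C$, their total cost at that date is strictly lower.

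\smallskip
$\triangleright$ \emph{Total revenue does not fall.} Scores obey $F_{t+1}=(1-\lambda)F_t+\lambda u_t$. At dates $1\le t\le\tau$, the exchange thus lowers $A$'s score and raises $B$'s by
\[
d_t:=\lambda(1-\lambda)^{t-1}\varepsilon.
\]
Later scores are unchanged, because $(1-\lambda)d_\tau=\lambda(1-\lambda)^\tau\varepsilon$. Since $F^A_0\ge F^B_0$ and $u^A_j\ge u^B_j$ for $j<\tau$, the original scores satisfy
\[
F^A_t-F^B_t\ge\lambda(1-\lambda)^{t-1}(u^A_0-u^B_0)\ge d_t\qquad(1\le t\le\tau).
\]
By \eqref{eq:inc} and \eqref{eq:key}, $A$'s loss at each such date is at most $B$'s gain:
\[
r^A_t(F^A_t)-r^A_t(F^A_t-d_t)\ \le\ r^A_t(F^B_t+d_t)-r^A_t(F^B_t)\ \le\ r^B_t(F^B_t+d_t)-r^B_t(F^B_t).
\]

The exchange therefore strictly increases the sum of the two discounted payoffs. This is impossible, since both original plans were optimal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:convex}]
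Linearity was used only to obtain \eqref{eq:key}. Let the agents have the same initial maturity, so that they share one path $(M_t)$. Put $v_t:=v(\cdot,M_t)$ and $r^i_t:=fv_t-c^o(\kappa^iv_t)$. Then $r^A_t$ is a concave non-decreasing function of the concave function $v_t$, and so it is concave. The difference $r^B_t-r^A_t=c^o(\kappa^Av_t)-c^o(\kappa^Bv_t)$ is non-decreasing, because $v_t$ is non-negative and non-decreasing, $\kappa^A\ge\kappa^B$, and $c^o$ is convex and non-decreasing. Thus \eqref{eq:key} holds, and the same exchange applies.
\end{proof}

\end{document}
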